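# Surrogate losses are necessary for nested level set estimation by penalized risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In cost-sensitive classification with example-dependent costs, the optimal classifiers at different thresholds are level sets of one regression function, and hence nested. We ask whether a penalized empirical risk minimizer, run separately at each threshold, can be nested on every sample and still learn half-space level sets at a distribution-free rate. The answer depends on the loss. With the misclassification cost itself, every penalty fails, even a randomized one, and even for axis-parallel half-planes. With the hinge, logistic or exponential loss, a randomized convex penalty attains regret $O((\log n/n)^{1/(8d+4)})$, uniformly over all finite pattern spaces in $\mathbb R^d$. The order $1/d$ of the exponent is optimal. Thus there is a statistical task that convex surrogates can perform and the target loss cannot.

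## 1 Introduction

Let $(X,Z)\in\mathcal X\times\mathbb R$ be a random pair and $\gamma$ a threshold. A decision function $f:\mathcal X\to\mathbb R$ predicts that $Z>\gamma$ when $f(X)>0$, and a wrong prediction costs $|Z-\gamma|$. Write $R_\gamma(f)$ for the expected cost and $R_\gamma^*$ for its minimum. The minimum is attained by the level set $\{h>\gamma\}$, where $h(x)=E[Z\mid X=x]$.

Scott (2011) proved surrogate regret bounds for the losses

$$L_\gamma(z,t)=(z-\gamma)_+L_1(t)+(\gamma-z)_+L_{-1}(t).$$

The choice $L_1(t)=1_{\{t\le0\}}$, $L_{-1}(t)=1_{\{t>0\}}$ gives the *target loss*, whose risk is $R_\gamma$. Convex choices give surrogates. In either case, the usual estimator is a minimizer $f_\gamma$ of

$$\Omega(f)+\frac1n\sum_{i=1}^nL_\gamma(z_i,f(x_i))\tag{1}$$

for some penalty $\Omega$.

In Scott's motivating application, $Z$ is a donation and $\gamma$ is the price of soliciting it. When the price rises, the optimal mailing list can only shrink. The estimated list need not. For example, take the linear support vector machine (SVM) on $\mathbb R$ and the single observation $(x_1,z_1)=(1,0)$. It selects $\{x>0\}$ when $\gamma<0$, and $\{x<0\}$ when $\gamma>0$.

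Can the penalty be chosen so that the sets $\{f_\gamma>0\}$ are always nested, without giving up distribution-free learning? We answer this question for half-space level sets. With the target loss it cannot, in any dimension $d\ge2$. With any nonincreasing, convex, classification calibrated margin loss it can, in every dimension.

Surrogates are normally introduced for computational reasons. The theory then shows that little is lost by using them (Bartlett et al., 2006; Scott, 2011), or identifies cases where much is lost (Long and Servedio, 2010; Ben-David et al., 2012). Here the comparison goes the other way, and computation plays no part. To our knowledge, neither half of this separation was known.

Section 2 discusses neighboring problems. Section 3 states the results, Section 4 discusses their limits, and Section 5 contains the proofs.

## 2 Related Problems

**Enforcing nestedness.** Lee and Scott (2010) observed that cost-sensitive SVMs need not be nested, and trained several of them jointly under nesting constraints. Yu et al. (2009) computed the unconstrained solution path. Crossing in quantile regression is likewise removed by joint constraints (Takeuchi et al., 2006; Aubin-Frankowski and Szabó, 2020) or by rearrangement (Chernozhukov et al., 2010). One can also threshold an estimate of $h$. These remedies all depart from (1), whereas our question is what (1) can achieve unaided.

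**Penalizing the target loss.** Willett and Nowak (2007) estimate regression level sets by minimizing a penalized empirical target risk. Without the nesting requirement, the penalty that is zero on half-spaces and infinite elsewhere gives regret $O(\sqrt{d/n})$ in our setting.

**Comparative statics.** Submodular objectives have minimizers that move monotonically with suitable parameters (Topkis, 1978). Converses of this principle go back to Milgrom and Shannon (1994). The nestedness of parametric minimum cuts is an instance (Chambolle and Darbon, 2009). Lemmas 2 and 3 belong to this circle of ideas. Our contribution concerns what can be learned under such constraints.

## 3 Regret of Nested Rules

Throughout, $\mathcal X$ is a finite subset of $\mathbb R^d$, and a half-space means the intersection of $\mathcal X$ with a closed half-space. We allow $\emptyset$ and $\mathcal X$, so complements of half-spaces are half-spaces. We seek bounds that depend on neither $\mathcal X$ nor the distribution.

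A *penalized rule* consists of a loss, a penalty $\Omega:\mathbb R^{\mathcal X}\to(-\infty,\infty]$ that is not identically infinite, and a choice of one minimizer for each objective (1). In particular, ties are broken by looking at the objective alone. The penalty may be tuned to an intended sample size, but the rule is defined on samples of all sizes.

The rule is *nested* if, for every sample,

$$\gamma<\gamma'\implies\{f_{\gamma'}>0\}\subseteq\{f_\gamma>0\}.$$

A *randomized* rule is drawn independently of the data, and the same draw is used at all thresholds. It is nested if every realization is. Expectations below are over this draw and an i.i.d. sample of size $n$.

A penalty is *submodular* if $\Omega(f\vee g)+\Omega(f\wedge g)\le\Omega(f)+\Omega(g)$ for all $f,g$. We use one condition on the loss and two on the distribution.

**(A)** $L_1(t)=\phi(t)$ and $L_{-1}(t)=\phi(-t)$, where $\phi:\mathbb R\to[0,\infty)$ is convex, nonincreasing, and differentiable at $0$ with $\phi'(0)<0$.

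**(B)** $|Z-\gamma|\le1$, and there is a half-space $H$ such that, almost surely, $h(X)\ge\gamma$ if $X\in H$ and $h(X)\le\gamma$ otherwise.

**(C)** $|h(X)-\gamma|\ge1/100$ almost surely.

The hinge, logistic, exponential and truncated least squares losses satisfy (A). Condition (C) implies the low noise condition of Scott (2011) with its most favorable exponent, $\alpha=1$.

We first treat surrogates.

**Theorem 1.** *Assume (A). For every finite $\mathcal X\subset\mathbb R^d$ and $n\ge2$, there is a nested randomized penalized rule such that, for every $\gamma$ and every distribution satisfying (B),*

$$E\,R_\gamma(f_\gamma)-R_\gamma^*\le C_d\left(\frac{\log n}{n}\right)^{1/(8d+4)}.$$

*The constant $C_d$ depends only on $d$. The penalty is convex, submodular, and infinite outside $[-1,1]^{\mathcal X}$, and the minimizer of (1) is unique.*

**Corollary 1.** *Let $H$ in (B) instead be any Boolean combination of $k$ polynomial inequalities of degree at most $r$. Then Theorem 1 holds with exponent $1/(8kd'+4)$, where $d'=\binom{d+r}{r}-1$, and with a constant depending only on $d,k,r$.*

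For the target loss, no rate is possible.

**Theorem 2.** *For every $n$ there is an $N$ with the following property. On $\mathcal X=\{1,\dots,N\}^2$, every nested randomized penalized rule with the target loss has*

$$E\,R_0(f_0)-R_0^*>10^{-5}$$

*for some distribution satisfying (B) and (C) at $\gamma=0$, with $H$ of the form $\{(u,v):u\ge a\}$ or $\{(u,v):v\ge a\}$.*

Two dimensions are needed. On the line, charge $\lambda$ for each pair of adjacent points that $f$ classifies differently, and select the largest optimal set. This rule is nested by submodularity. Its regret is at most $3\lambda$ whenever the empirical mean of $(Z-\gamma)1_I(X)$ is within $\lambda$ of its expectation for all intervals $I$.

Guarantees for surrogate-based algorithms are commonly proved by bounding the surrogate regret and then applying a surrogate regret bound. For the hinge loss and penalties of the above kind, that route is closed. Let $R_{L_\gamma}$ denote the surrogate risk and $R^*_{L_\gamma}$ its infimum.

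**Corollary 2.** *Let $n$ and $\mathcal X$ be as in Theorem 2, and let $L$ be the hinge loss. Every randomized penalized rule whose penalty is submodular and infinite outside $[-1,1]^{\mathcal X}$ has $E\,R_{L_0}(f_0)-R_{L_0}^*>2\cdot10^{-5}$ for one of the distributions described there.*

Finally, the exponent in Theorem 1 has the right order in $d$.

**Theorem 3.** *For every $d\ge2$ and $n\ge1$ there is a finite $\mathcal X\subset\mathbb R^d$ on which every nested randomized penalized rule, with any loss, has*

$$E\,R_0(f_0)-R_0^*\ge c_d\,n^{-2/d}$$

*for some distribution satisfying (B) and (C). Here $c_d>0$ depends only on $d$.*

## 4 Conclusions

The proofs explain why the loss matters. With the target loss, nestedness forces a submodular penalty on sets. If that penalty is small on horizontal and vertical half-planes, it is small on enough staircases to fit noise. With a surrogate, scores at different points can have very different magnitudes. One group of points can then determine the signs at another while feeling almost no influence in return.

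Theorem 1 is an existence result. Its penalty is badly conditioned, and we do not propose it for practical use. It also uses randomization, and we do not know whether a deterministic penalty suffices. Theorem 2 permits randomization, but not penalties built from the training data. The best possible exponent lies between $1/(8d+4)$ and $2/d$, and we have not determined it.

It would also be interesting to know whether Corollary 1 extends to every class of finite VC dimension.

## 5 Proofs

The objective (1) depends on $z_i$ and $\gamma$ only through $z_i-\gamma$, so we take $\gamma=0$ when bounding regret. Define the empirical and expected net costs

$$c_x=\frac1n\sum_{i:x_i=x}(z_i-\gamma),\qquad \nu_x=P(X=x)(h(x)-\gamma).$$

We treat vectors indexed by $\mathcal X$ as signed measures. Under (B), Lemma 1 of Scott (2011) states that the regret of $f$ is $|\nu|(\{f>0\}\triangle H)$.

We begin with five lemmas. The first converts a change in the costs into a change in the threshold.

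**Lemma 1.** *Let $x_1,\dots,x_m\in\mathcal X$ and $a,a'\in\mathbb R^m$, with every $a_i-a_i'$ a positive rational. Let $f$ and $f'$ be the outputs of a nested rule when the empirical risk is $\sum_iL_0(a_i,f(x_i))$ and $\sum_iL_0(a_i',f(x_i))$, respectively. Then $\{f'>0\}\subseteq\{f>0\}$.*

*Proof.* Write $a_i-a_i'=tp_i$, where $t>0$ and $p$ is a rational probability vector. Form a sample in which $(x_i,a_i/p_i)$ has relative frequency $p_i$. Since $p_iL_\gamma(a_i/p_i,\cdot)=L_0(a_i-\gamma p_i,\cdot)$, its empirical risks at the thresholds $0$ and $t$ are the two given ones. □

For the target loss, put $\Omega_0(S)=\inf\{\Omega(f):\{f>0\}=S\}$. The selected set then maximizes $c(S)-\Omega_0(S)$.

**Lemma 2.** *If a penalized rule with the target loss is nested, then $\Omega_0$ is submodular.*

*Proof.* Let $V(c)=\max_S\{c(S)-\Omega_0(S)\}$. For almost every $c$ the maximizer is unique, and $\nabla V(c)$ is its indicator. By Lemma 1, $\nabla V(c+v)\ge\nabla V(c)$ almost everywhere, for each positive rational vector $v$. Hence the Lipschitz function $c\mapsto V(c+v)-V(c)$ is nondecreasing. By continuity this holds for all $v\ge0$, and therefore

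$$V(c)+V(c')\le V(c\vee c')+V(c\wedge c').$$

Apply this to $c=M(2\cdot1_S-1)$ and $c'=M(2\cdot1_{S'}-1)$. The claim follows because, as $M\to\infty$,

$$M|S|-V(M(2\cdot1_S-1))=\min_U\{\Omega_0(U)+M|U\triangle S|\}\to\Omega_0(S).\qquad\square$$

The next two facts are standard; compare Lovász (1983) and Topkis (1978).

**Lemma 3.** *Let $\Omega$ be submodular.*

*(1) The pointwise order statistics $g_{(1)}\ge\dots\ge g_{(K)}$ of any functions $g_1,\dots,g_K$ satisfy $\sum_t\Omega(g_{(t)})\le\sum_t\Omega(g_t)$.*

*(2) If (A) holds and minimizers are unique, then $f_{\gamma'}\le f_\gamma$ for $\gamma<\gamma'$.*

*Proof.* (1) Bubble sort produces the order statistics by repeatedly replacing a pair $(g,g')$ with $(g\vee g',g\wedge g')$.

(2) Let $J_\gamma$ be the objective. The function $L_\gamma(z,\cdot)-L_{\gamma'}(z,\cdot)$ is nonincreasing. Together with submodularity, this gives

$$J_\gamma(f_\gamma\vee f_{\gamma'})+J_{\gamma'}(f_\gamma\wedge f_{\gamma'})\le J_\gamma(f_\gamma)+J_{\gamma'}(f_{\gamma'}).$$

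By uniqueness, $f_\gamma\vee f_{\gamma'}=f_\gamma$. □

The next lemma is where the surrogate is used. It weakens feedback by placing groups of variables on different scales, a device familiar from layered energy models (Xie and Seung, 2003).

**Lemma 4.** *Assume (A). Let $T\subseteq\mathcal X$ and $\eta>0$. For $x\notin T$, let $b_x:\mathbb R^T\to[-1,1]$ be smooth and nondecreasing in each coordinate. Then there exist $\epsilon>0$ and a submodular penalty such that, for every sample with all $|z_i-\gamma|\le1$,*

$$\left|\epsilon^{-2}f_\gamma(x)-c_x-b_x(c_T)\right|<\eta\qquad\text{for all }x\notin T.$$

*The penalty is continuous and strictly convex on a compact box in $[-1,1]^{\mathcal X}$, and infinite outside that box.*

*Proof.* Rescaling the objective, assume $\phi'(0)=-1$. Write $f(y)=\epsilon t_y$ for $y\in T$ and $f(x)=\epsilon^2t_x$ for $x\notin T$. On the box $t\in[-3,3]^{\mathcal X}$, set

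$$\Omega(f)=\frac\epsilon2\sum_{y\in T}t_y^2+\epsilon^{3/2}\sum_{\{y,y'\}\subseteq T}(t_y-t_{y'})^2+\frac{\epsilon^2}2\sum_{x\notin T}\big(t_x-b_x(t_T)\big)^2.$$

All estimates below are uniform on the box as $\epsilon\to0$.

The mixed second derivatives in $t$ are:

- $-2\epsilon^{3/2}+O(\epsilon^2)$ for two points of $T$;
- $-\epsilon^2\partial_yb_x$ for $y\in T$ and $x\notin T$;
- zero for two points outside $T$.

These are nonpositive for small $\epsilon$, so $\Omega$ is submodular. The Hessian has diagonal blocks $\epsilon I+O(\epsilon^{3/2})$ and $\epsilon^2I$, and off-diagonal blocks $O(\epsilon^2)$. The Schur complement of the second block is $\epsilon I+O(\epsilon^{3/2})$, so $\Omega$ is strictly convex for small $\epsilon$.

Since $\phi$ is convex and differentiable at $0$, its subgradients tend to $-1$ near $0$. Hence every subgradient of the empirical risk with respect to $f(x)$ is $-c_x+o(1)$, uniformly over the stated samples. The subgradients of the objective in $t_y$ and $t_x$ are therefore

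$$\epsilon\,(t_y-c_y+o(1))\qquad\text{and}\qquad\epsilon^2\,(t_x-b_x(t_T)-c_x+o(1)).$$

As $|c_x|\le1$ and $|b_x|\le1$, the minimizer is interior to the box. Thus $t_T=c_T+o(1)$ and $t_x=c_x+b_x(c_T)+o(1)$. □

The last lemma uses a few points of a half-space to describe a large subset of it. The construction is a form of Fourier–Motzkin elimination, modeled on the vertical decomposition of Ezra et al. (2020). Related approximations of half-spaces appear in Braverman et al. (2021). We need, in addition, that valid descriptions are plentiful.

Let $D=d+1$, let $e_D$ be the last coordinate vector of $\mathbb R^D$, and identify $x\in\mathcal X$ with $(x,1)$. A *letter* is a point of $\mathcal X$ or one of three extra symbols, standing for $0$, $e_D$ and $-e_D$. A *word* is a sequence of letters $s=(p_1,q_1,\dots,p_D,q_D)$.

Given a word, let $\pi_0$ be the identity on $\mathbb R^D$. Recursively, put $\bar p_j=\pi_{j-1}(p_j)$ and $\bar q_j=\pi_{j-1}(q_j)$. Obtain $\pi_j(y)$ from $\pi_{j-1}(y)$ by cancelling its $j$th coordinate. To do so, subtract a positive multiple of $\bar p_j$ if that coordinate is positive, or of $\bar q_j$ if it is negative. If the coordinate is zero or cannot be cancelled in this way, make no change. Define

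$$Q_s=\mathcal X\cap\operatorname{cone}(\bar p_1,\bar q_1,\dots,\bar p_D,\bar q_D).$$

Each $Q_s$ is an intersection of half-spaces whose number is bounded in terms of $d$.

Given nonnegative weights $w$ on $\mathcal X$, give the extra symbols weight $1$, and let $w(s)$ be the product of the weights of the letters of $s$.

**Lemma 5.** *Let $H$ be a half-space and $0<\delta\le1$. There is a set $\Sigma$ of words with $\sum_{s\in\Sigma}w(s)\ge\delta^{2d}$ such that every $s\in\Sigma$ satisfies*

$$Q_s\subseteq H\qquad\text{and}\qquad w(H\setminus Q_s)\le2d\delta.$$

*Proof.* Write $H=\{y\in\mathcal X:\ell(y)\ge0\}$ with $\ell$ linear on $\mathbb R^D$. We choose the letters in order and maintain a set of survivors, initially $H$. After step $j$, each survivor $y$ will satisfy $\ell(\pi_j(y))\ge0$, and the first $j$ coordinates of $\pi_j(y)$ will vanish.

At step $j\le d$, consider the survivors with $\pi_{j-1}(y)_j>0$. If their total weight is less than $\delta$, discard them and take $p_j=0$. Otherwise define on them

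$$r(y)=\frac{\ell(\pi_{j-1}(y))}{\pi_{j-1}(y)_j},$$

and let $r_0$ be the least value such that $\{r\le r_0\}$ has weight at least $\delta$. Allow $p_j$ to be any point of $\{r\le r_0\}$. Discard $\{r<r_0\}$, which has weight less than $\delta$. Each remaining point of this group satisfies

$$\ell(\pi_j(y))=\pi_{j-1}(y)_j\,(r(y)-r(p_j))\ge0.$$

Also $\ell(\bar p_j)\ge0$, and the first $j-1$ coordinates of $\bar p_j$ vanish. Choose $q_j$ in the same way from the survivors with negative $j$th coordinate, dividing by its absolute value.

After step $d$, each survivor is mapped to a multiple of $e_D$ on which $\ell\ge0$. Take $p_D=e_D$ if $\ell(e_D)\ge0$, and $q_D=-e_D$ if $\ell(-e_D)\ge0$. Use the symbol $0$ otherwise.

Every survivor is now a nonnegative combination of the generators, and $\ell\ge0$ on every generator. The discarded weight is at most $2d\delta$. At each of the first $2d$ positions, the allowed letters have total weight at least $\delta$, whatever the earlier choices. □

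### 5.1 Proof of Theorem 1

Constants denoted $C$ depend only on $d$. Put

$$\tau=C\sqrt{\log n/n},\qquad\delta=\tau^{1/(2d+1)},\qquad\rho=\sqrt\delta.$$

We may assume $\tau\le1/3$, since the regret never exceeds $1$. Let $T$ contain each point of $\mathcal X$ independently with probability $\rho$. This is the only randomization.

Consider the sets $\{x\}$, $T\cap J\cap Q_s$ and $(T\cap J)\setminus Q_s$, where $x$ is a point, $J$ a half-space and $s$ a word. Given $T$, their VC dimension is bounded in terms of $d$. By the Vapnik–Chervonenkis inequality, the constant in $\tau$ can be chosen so that, with probability at least $1-1/n$,

$$|c(S)-\nu(S)|\le\tau\qquad\text{for all these sets }S.\tag{2}$$

**The penalty.** For $t\in\mathbb R^T$, let $w_t$ give weight $(t_y)_+$ to $y\in T$ and weight zero to the other points. Call a word $s$ *$t$-admissible* if $t(T\cap J\cap Q_s)\ge-2\tau$ for every half-space $J$. Define

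$$B(t)=\Big\{x\in\mathcal X:\sum_{s\ t\text{-admissible}}w_t(s)\,1_{\{x\in Q_s\}}\ge\tfrac12\delta^{2d}\Big\}.$$

Increasing $t$ increases the weights and preserves admissibility, so $B(t)$ increases with $t$.

Let $b_x$ be the convolution of $t\mapsto3\tau(2\cdot1_{\{x\in B(t)\}}-1)$ with a smooth probability density supported in $\{\|t\|_\infty\le\tau/|\mathcal X|\}$. Take the penalty of Lemma 4 with $\eta=\tau$. By Lemma 3, the rule is nested.

**Reduction to light points.** Let $\underline c$ and $\overline c$ be obtained from $c_T$ by subtracting and adding $\tau/|\mathcal X|$ in each coordinate. Then $b_x(c_T)=3\tau$ if $x\in B(\underline c)$, and $b_x(c_T)=-3\tau$ if $x\notin B(\overline c)$. On the event (2), for $x\notin T$,

$$|\epsilon^{-2}f_0(x)-\nu_x-b_x(c_T)|<2\tau.$$

So such a point is classified in agreement with $H$ in each of three cases: if $|\nu_x|\ge5\tau$, if $x\in H\cap B(\underline c)$, or if $x\notin H\cup B(\overline c)$. With $\mu_x=|\nu_x|1_{\{|\nu_x|<5\tau\}}$, the regret is therefore at most

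$$|\nu|(T)+\mu(H\setminus B(\underline c))+\mu(B(\overline c)\setminus H).\tag{3}$$

The first term has expectation at most $\rho$.

**Passing from $T$ to $\mathcal X$.** For a fixed set $S$, let $\Delta(S)=\mu(S)1_{\{\mu(S\cap T)<\rho\mu(S)/2\}}$. The variance of $\mu(S\cap T)$ is at most $5\tau\rho\mu(S)$. The definition of $\Delta$ and Chebyshev's inequality give

$$\mu(S)\le\frac2\rho\,\mu(S\cap T)+\Delta(S),\qquad E\Delta(S)\le\frac{20\tau}\rho.\tag{4}$$

Let $\bar w$ give each $y\in\mathcal X$ the weight $|c_y|+\tau/|\mathcal X|$. It dominates $w_{\underline c}$ and $w_{\overline c}$, it is independent of $T$, and $\sum_s\bar w(s)\le5^{2D}$. Hence

$$W:=\sum_s\bar w(s)\big[\Delta(H\setminus Q_s)+\Delta(Q_s\setminus H)\big]$$

satisfies $EW\le C\tau/\rho$.

**False negatives.** Assume (2), and apply Lemma 5 with $w=w_{\underline c}$. Each $s\in\Sigma$ is $\underline c$-admissible, because $Q_s\subseteq H$ and $\nu\ge0$ on $H$. Moreover,

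$$\mu((T\cap H)\setminus Q_s)\le\underline c((T\cap H)\setminus Q_s)+2\tau\le2d\delta+2\tau.$$

A point outside $B(\underline c)$ is missed by $Q_s$ for at least half of $\Sigma$, measured by weight. Averaging (4) over $\Sigma$ gives

$$\mu(H\setminus B(\underline c))\le\frac{4(2d\delta+2\tau)}\rho+2\delta^{-2d}W.$$

**False positives.** Assume (2), and let $s$ be $\overline c$-admissible. Taking $J=\mathcal X\setminus H$ gives $\nu((T\cap Q_s)\setminus H)\ge-4\tau$. Since $\nu\le0$ off $H$, we get $\mu((T\cap Q_s)\setminus H)\le4\tau$. By the definition of $B$ and (4),

$$\mu(B(\overline c)\setminus H)\le2\delta^{-2d}\sum_{s\ \overline c\text{-admissible}}w_{\overline c}(s)\,\mu(Q_s\setminus H)\le2\delta^{-2d}\Big(\frac{8\cdot5^{2D}\tau}\rho+W\Big).$$

Substituting in (3), the expected regret is at most

$$\frac1n+\rho+\frac C\rho\big(\delta+\tau\delta^{-2d}\big)\le C\tau^{1/(4d+2)}.\qquad\square$$

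### 5.2 Proof of Corollary 1

Map each point to its nonconstant monomials of degree at most $r$. Then $H$ is a Boolean combination of $k$ half-spaces in $\mathbb R^{d'}$.

In Section 5.1, replace words by $k$-tuples of words, multiplying their weights and intersecting their sets $Q_s$. Let $J$ range over Boolean combinations of $k$ half-spaces. Replace $\delta^{2d}$ by $\delta^{2kd'}$, and take $\delta=\tau^{1/(2kd'+1)}$.

The set $H$ is a union of at most $2^k$ pieces $H_1\cap\dots\cap H_k$, where each $H_i$ is a half-space. For one piece, apply Lemma 5 to each $H_i$. The resulting tuples have total weight at least $\delta^{2kd'}$. Their sets lie in the piece and miss at most $2kd'\delta$ of its weight. The false negative bound thus holds for each piece, up to constants. The rest of the proof is unchanged. □

### 5.3 Proofs of Theorem 2 and Corollary 2

We prove one statement that covers both. Let $\Omega$ be a random submodular penalty on $[0,1]^{\mathcal X}$, and let $\hat g$ maximize $\langle c,g\rangle-\Omega(g)$. We claim that, for $N$ large enough, one of the stated distributions has

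$$E\sum_x|\nu_x|\,|\hat g(x)-1_H(x)|>10^{-5}.\tag{5}$$

Theorem 2 follows from Lemma 2, with the penalty equal to $\Omega_0$ on indicators and infinite elsewhere. For Corollary 2, the hinge loss equals $|z|-zt$ when $|t|\le1$. Substitute $f=2g-1$ and halve the penalty. The expected hinge regret is then twice the left side of (5).

Suppose that (5) fails for all the stated distributions. Put $\sigma=10^{-2}$ and $\beta=10^{-3}$, and normalize so that $\inf\Omega=0$.

**Step 1: half-planes have approximations with small penalty.** Fix a half-plane $H$ of the stated form. Let $X$ have any distribution $p$, and let $Z=\sigma$ on $H$ and $Z=-\sigma$ off $H$. Since $\|c\|_1\le\sigma$, the output satisfies $\Omega(\hat g)\le\sigma$. By supposition, the vector $e^p=(E|\hat g(x)-1_H(x)|)_x$ satisfies $\langle p,e^p\rangle\le\beta$.

Some convex combination of the vectors $e^p$ has all coordinates below $2\beta$. Otherwise, separating their convex hull from $\{e:\max_xe_x<2\beta\}$ would give a probability vector $p$ with $\langle p,e^p\rangle\ge2\beta$. Mixing the corresponding outputs, we obtain a random function $g_H$ with

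$$\Omega(g_H)\le\sigma,\qquad E|g_H(x)-1_H(x)|\le2\beta\quad\text{for all }x.$$

Define all the $g_H$ on one probability space with $\Omega$.

**Step 2: the approximations can be made accurate simultaneously.** We use Ramsey's theorem: for any number of colors and any $m$, if $N$ is large enough, every coloring of the 4-subsets of $\{1,\dots,N\}$ is constant on the 4-subsets of some $m$-set. Alon et al. (2019) use this theorem in a similar way for private learning.

Write $e_a(x)=|g_H(x)-1_H(x)|$ for $H=\{u\ge a\}$, and $e'_a(x)$ for the same quantity with $H=\{v\ge a\}$. Let $K$ be a multiple of $4$ with $6n/\sqrt K\le\beta$. Color each 4-subset by the values

$$E[e_a(u,v)\,e_{a'}(u,v)]\qquad\text{and}\qquad E[e'_a(u,v)\,e'_{a'}(u,v)],$$

rounded down to multiples of $1/K$. These are listed over all assignments of its elements to $u,v,a,a'$, indexed by relative order.

The number of colors depends only on $K$. So for $N=N(n)$ there is a homogeneous set of size $3n(K+1)$. Arrange it as

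$$I_1<u_1<\dots<I_{2n}<u_{2n}<I_1'<v_1<\dots<I_n'<v_n,$$

where each block $I_k$ or $I'_l$ has $K$ elements.

Fix $x=(u_i,v_j)$. Let $\bar e_k$ be the average of $e_a(x)$ over $a\in I_k$, and define $\bar e_l'$ likewise from $I_l'$. Suppose $I_k$ and $I_{k'}$ lie on the same side of $u_i$. By homogeneity, the values $E[e_a(x)e_{a'}(x)]$ for distinct $a,a'\in I_k\cup I_{k'}$ lie in one interval of length $1/K$. Expanding the square gives

$$E(\bar e_k-\bar e_{k'})^2\le4/K.$$

The same holds for the blocks $I_l'$ relative to $v_j$.

Let $M(x)$ be the largest of the $3n$ block averages. Compare each with whichever of $\bar e_1,\bar e_{2n},\bar e_1',\bar e_n'$ has the same orientation and lies on the same side. This gives

$$EM(x)\le4\cdot2\beta+3n\cdot2/\sqrt K\le9\beta.$$

Now sort the $K$ functions $g_H$ of one block. By Lemma 3, some order statistic of rank in $(K/4,3K/4]$ has penalty at most $2\sigma$. Its error at $x$ is at most four times the block average, since more than $K/4$ of the functions have at least that error.

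Denote these order statistics by $\psi_k$ and $\psi'_l$. Each has penalty at most $2\sigma$, and at every $x=(u_i,v_j)$,

$$|\psi_k(x)-1_{\{i\ge k\}}|\le4M(x),\qquad|\psi'_l(x)-1_{\{j\ge l\}}|\le4M(x).\tag{6}$$

**Step 3: staircases have small penalty.** For $t=n+1,\dots,2n$, define the diagonal

$$D_t=\{x_{t,j}:1\le j\le n\},\qquad x_{t,j}=(u_{t-j},v_j).$$

For $y\in\{0,1\}^n$, let $G(0)=0$ and $G(j)=j+y_j$. This sequence is nondecreasing. Form a list containing one copy of each $\psi_k$ and $G(l)-G(l-1)$ copies of each $\psi_l'$. The list has $3n$ or $3n+1$ members. Let $g_{y,t}$ be its pointwise $(t+1)$th largest value.

At $x_{t,j}$, exactly $(t-j)+G(j)=t+y_j$ of the corresponding indicators in (6) equal $1$. Their $(t+1)$th largest value is therefore $y_j$. Order statistics are 1-Lipschitz in the maximum norm, so (6) and Lemma 3 give

$$|g_{y,t}(x_{t,j})-y_j|\le4M(x_{t,j}),\qquad\frac1n\sum_{t=n+1}^{2n}\Omega(g_{y,t})\le8\sigma.\tag{7}$$

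**Step 4: the rule fits noise.** Let $X$ be uniform on $D_t$. Independently, let $Z=1$ with probability $2/3$ and $Z=-1$ otherwise. Then $h=1/3$ and $H=\mathcal X=\{u\ge1\}$.

Draw the sample independently of everything above. Let $c_j$ be the net cost at $x_{t,j}$, and put $y_j=1_{\{c_j\ge0\}}$. The law of $y$ does not depend on $t$, so by (7) we can fix $t$ with $E\,\Omega(g_{y,t})\le8\sigma$.

For any $g$ with values in $[0,1]$,

$$\langle c,g\rangle=\sum_j(c_j)_+-\sum_j|c_j|\,|g(x_{t,j})-y_j|.$$

Comparing $\hat g$ with $g_{y,t}$, and using $\Omega\ge0$ and $\sum_j|c_j|\le1$, we obtain

$$E\sum_j|c_j|\,|\hat g(x_{t,j})-y_j|\le8\sigma+36\beta=0.116.$$

With probability $\frac13(1-1/n)^{n-1}\ge1/(3e)>0.122$, the point $x_{t,j}$ is drawn exactly once and with $Z=-1$. In that case $c_j=-1/n$ and $y_j=0$. Hence

$$\frac1n\,E\sum_j\big(1-\hat g(x_{t,j})\big)>0.122-0.116=0.006.$$

The left side of (5) thus exceeds $0.002$, a contradiction. □

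### 5.4 Proof of Theorem 3

Let $m=\lceil n^{1/d}\rceil$, and let $X$ be uniform on

$$\mathcal X=\{(u,v,\|v\|^2):u\in\mathbb Z,\ |u|\le dm^2,\ v\in\{1,\dots,m\}^{d-2}\}.$$

Then $2n\le|\mathcal X|\le3dm^d$. For $(b,w)\in\mathbb Z\times\mathbb Z^{d-2}$, define the half-spaces

$$H_{b,w}=\{u\ge b+\langle w,v\rangle\},\qquad H'_{b,w}=\{u\ge b+\langle w,v\rangle-\|v\|^2\}.$$

Under $P_{b,w}$, let $Z=1/2$ on $H_{b,w}$ and $Z=-1$ elsewhere. Under $P'_{b,w}$, let $Z=1$ on $H'_{b,w}$ and $Z=-1/2$ elsewhere. All these distributions satisfy (B) and (C). Define

$$\Theta=\{|b|\le m^2,\ \|w\|_\infty\le m\},\qquad\Theta'=\{|b|\le dm^2,\ \|w\|_\infty\le3m\},$$

so that $|\Theta'|\le d\,3^{d-2}|\Theta|$.

Take $(b,w)\in\Theta$ and $v^*\in\{1,\dots,m\}^{d-2}$, and put

$$(b',w')=(b+1-\|v^*\|^2,\ w+2v^*)\in\Theta'.$$

Then $H'_{b',w'}=\{u\ge b+\langle w,v\rangle+1-\|v-v^*\|^2\}$. So $H_{b,w}\setminus H'_{b',w'}$ is a single point $x^*$, with $v=v^*$ and $u=b+\langle w,v^*\rangle$.

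Couple the samples from $P_{b,w}$ and $P'_{b',w'}$ by using the same patterns and the same draw of the rule. With probability at least $1/2$, no pattern equals $x^*$. In that case every response in the second sample exceeds its counterpart in the first by a positive rational. By Lemma 1, the rule then misclassifies $x^*$ under at least one of the two distributions. Such an error contributes at least $1/(2|\mathcal X|)$ to the regret.

Sum over $(b,w,v^*)$. No pair consisting of a distribution and a point is counted twice, because $x^*$ determines $v^*$, and $(b',w',v^*)$ determines $(b,w)$. Some distribution therefore has expected regret at least

$$\frac{|\Theta|\,m^{d-2}}{4|\mathcal X|\,(|\Theta|+|\Theta'|)}\ge c_d\,n^{-2/d}.\qquad\square$$
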